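\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{\LARGE \bf
On the Smooth Inputs that Excite Continuous-Time Systems\\ with the Fewest Time-Shifts
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The continuous-time Willems' lemma of Lopez and M\"uller requires a matrix of $N$ time-shifts of the input-state data to have full row rank at every instant. For controllable systems with $n$ states and $m$ inputs, and a nonpathological shift, suitable piecewise constant inputs guarantee this with $N=m(n+1)+n$. No input fixed in advance does so with fewer shifts. This paper determines which smooth inputs can take their place, for $n\geq 2$, sufficiently small shifts, and under a generic condition on the input derivatives. The answer is a non-oscillation property. For a single input, it states that the Hankel matrix of input derivatives of size $\lfloor 3n/2\rfloor+1$ is definite. Then, it is shown without any genericity condition that a smooth scalar input works for all orders, starting times and shifts if and only if it is, up to sign, the Laplace transform of a positive measure with infinite support.
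\end{abstract}

\section{INTRODUCTION}

Willems' lemma \cite{Willems} states that one measured trajectory of a controllable discrete-time (DT) linear system spans all its trajectories of a given length, provided that the input is persistently exciting (PE). The hypothesis is a rank condition on the input alone, so an experiment can be designed without a model. Shakouri, van Waarde and Camlibel \cite{Shakouri} proved the converse: the inputs that are \emph{universal}, i.e., that work for every controllable system and initial state, are exactly the PE ones.

In 2022, Lopez and M\"uller \cite{LM} obtained a continuous-time (CT) version of the lemma. It uses $N$ copies of a measured input-state trajectory, shifted by multiples of a time $T$, and requires them to span the input-state space at every instant. They showed that a piecewise constant input built from a PE sequence meets this requirement unless $T$ is pathological for the system. They left the design of other inputs open.

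Several CT results have appeared since. In \cite{Rapisarda,Schmitz}, excitation is expressed through the linear independence of input derivatives over an interval. An input-output version of \cite{LM} is given in \cite{LMR}, and Hankel integral operators are used in \cite{Engeln}. Inputs produced by a signal generator are studied in \cite{Yang}, for scalar systems whose spectrum avoids that of the generator. Closest to our setting, Wang, Baldi and van Waarde \cite{Wang} meet the rank condition of \cite{LM} with only $n+m$ shifts by choosing the input online. Their input depends on the system, is again piecewise constant, and needs a nonpathological $T$. Pathological sampling can be avoided with nonequidistant patterns \cite{Kreisselmeier}, which do not have the regular structure used in \cite{LM}. To our knowledge, no counterpart of the characterization in \cite{Shakouri} is known for the rank condition of \cite{LM}.

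In this paper, we ask which smooth inputs can replace the piecewise constant ones of \cite{LM} \emph{without increasing the number of shifts}. In discrete time, almost every sequence of the minimal length is universal, so one might expect almost every smooth input to qualify. This is false for every $n\geq2$. For small $T$ and under a generic assumption, an input qualifies if and only if no differential operator of a certain order that annihilates $u,\dot u,\ldots,u^{(n)}$ at the starting time has $\lfloor n/2\rfloor$ pairs of oscillatory modes (Theorem~\ref{thmmain}). For a single input, this is a definiteness test (Theorem~\ref{thmdef}). The smooth scalar inputs that qualify for all orders and starting times are, up to sign, the Laplace transforms of positive measures with infinite support (Theorem~\ref{thmlap}). In contrast, a sum of sufficiently many in-phase cosines needs exactly $2n+2\lfloor n/2\rfloor+1$ small shifts instead of $2n+1$ (Corollary~\ref{corcos}). All the systems used in our negative results satisfy the sampling assumption of \cite{LM}.

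Section~\ref{secprel} sets up the problem and finds the least possible number of shifts. Section~\ref{secmain} contains the characterizations. Their consequences and limitations are examined in Section~\ref{secdisc}, and Section~\ref{secconc} concludes.

\section{PRELIMINARIES}
\label{secprel}

We first recall the rank condition of \cite{LM}, and then restate it in terms of the input.

\subsection{Definitions}

On an open interval $I$, consider the system
\begin{equation}
\dot x(t)=Ax(t)+Bu(t), \label{sys}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $n\geq2$. Smooth means $C^\infty$. Throughout the paper,
\begin{equation*}
r:=\lfloor n/2\rfloor,\qquad M:=m(n+1),\qquad N_*:=M+n.
\end{equation*}
For $T>0$, $N\in\mathbb N$ and a signal $z$, let
\begin{equation*}
H(z(t)):=\begin{bmatrix} z(t)& z(t+T)&\cdots& z(t+(N-1)T)\end{bmatrix}.
\end{equation*}
The representation in \cite[Thm.~2]{LM} applies to data on $[t_0,t_0+NT]\subset I$ such that
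\begin{equation}
\operatorname{rank}\begin{bmatrix}H(u(t))\\ H(x(t))\end{bmatrix}=m+n \label{rank}
\end{equation}
for all $t_0\leq t<t_0+T$. We call $T$ \emph{nonpathological} for $A$, or for its characteristic polynomial, if no two eigenvalues have imaginary parts that differ by a nonzero multiple of $2\pi/T$. This is Assumption~1 in \cite{LM}.

\begin{defn}
The input $u$ is \emph{$(N,T)$-universal} at $t_0$ if (\ref{rank}) holds for all $t_0\leq t<t_0+T$, all controllable pairs $(A,B)$ of order $n$ and all $x(t_0)$. It is \emph{$(N,T)$-deficient} at $t_0$ if (\ref{rank}) fails at $t=t_0$ for some $x(t_0)$ and some controllable pair of order $n$ for which $T$ is nonpathological.
\end{defn}

Thus, a universal input gives at least the guarantee of \cite[Lem.~1]{LM}, while a deficient one does not give it. That lemma uses a PE sequence of order $n+1$, which exists precisely when $N\geq N_*$.

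We write $D=d/dt$ and $\sigma z(t)=z(t+T)$. The space of real polynomials of degree at most $k$ is $\cP_k$. We set $\cQ:=\cP_n^{1\times m}$, which has dimension $M$. A superscript $\C$ denotes complexification, and $\bar g$ is obtained by conjugating the coefficients of $g$. Roots are counted with multiplicity.

\subsection{Elimination of the state}

For $\lambda\in\C$, define
\begin{equation*}
E_\lambda z(t):=\int_0^Te^{\lambda(T-\tau)}z(t+\tau)\,d\tau.
\end{equation*}
These operators commute with each other, with $D$ and with $\sigma$. Moreover, $E_\lambda(D-\lambda)=\sigma-e^{\lambda T}$. For a real monic polynomial $p$ with roots $\lambda_1,\ldots,\lambda_n$, let $E_p:=\prod_kE_{\lambda_k}$. Then, for smooth signals, $p(D)y=q(D)u$ implies
\begin{equation}
\prod_{k=1}^n(\sigma-e^{\lambda_kT})\,y=q(D)E_pu. \label{spline}
\end{equation}
This is the standard identity for exponential B-splines, see, e.g., \cite{Unser}. It leads to the equations
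\begin{equation}
q(D)E_pu(t+jT)=0,\qquad j=0,\ldots,N-n-1. \label{elim}
\end{equation}

\begin{lem}
\label{lemelim}
Let $u$ be smooth and $N>n$.

(a) If (\ref{rank}) fails at $t$ for a controllable system, then (\ref{elim}) holds for some real monic $p$ of degree $n$ and some nonzero $q\in\cQ$.

(b) Let (\ref{elim}) hold at $t=t_0$ for such $p$ and $q$. If $p$ has simple roots, $T$ is nonpathological for $p$, and $q(\lambda_k)\neq0$ for all $k$, then $u$ is $(N,T)$-deficient at $t_0$.
\end{lem}
\begin{proof}
(a) Let $y=\eta^\top u+\xi^\top x$ vanish at the $N$ instants $t+jT$, with $(\eta,\xi)\neq0$. Take $p=\det(sI-A)$ and $q=p\,(\eta^\top+\xi^\top(sI-A)^{-1}B)$. Controllability gives $q\neq0$, and (\ref{spline}) gives (\ref{elim}).

(b) The row $q/p$ has $n$ simple poles, so a real minimal realization $(A,B,\xi^\top,\eta^\top)$ has order $n$. The numbers $e^{\lambda_kT}$ are distinct, and hence $(e^{AT},\xi^\top)$ is observable. We can therefore choose $x(t_0)$ such that $y=\eta^\top u+\xi^\top x$ vanishes at $t_0+jT$ for $0\leq j<n$. By (\ref{spline}) and (\ref{elim}), it vanishes for all $0\leq j<N$.
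\end{proof}

\subsection{The least number of shifts}

The next lemma shows that $N_*$ cannot be lowered. Its DT counterpart follows from \cite{Shakouri}.

\begin{lem}
\label{lemlow}
If $N<N_*$, then every piecewise continuous input is $(N,T)$-deficient at $t_0$, for every $T$.
\end{lem}
\begin{proof}
For real $\lambda$, let $V(\lambda)$ have the columns
\begin{equation*}
\begin{bmatrix}e^{\lambda jT}\\ \int_0^{jT}e^{\lambda(jT-\tau)}u(t_0+\tau)d\tau\end{bmatrix},\qquad j=0,\ldots,N-1.
\end{equation*}
The row $[c\;\;b^\top]V(\lambda)$ lists the samples of the solution of $\dot x=\lambda x+b^\top u$, $x(t_0)=c$. Stack $H(u(t_0)),V(\lambda_1),\ldots,V(\lambda_k)$ into a matrix $S_k$. Since $S_n$ has $N_*>N$ rows, there is a least $k\leq n$ such that the rows of $S_k$ are dependent for all $\lambda_1,\ldots,\lambda_k$. If $k=0$, we are done.

Otherwise, let $S^{(j)}$ be $S_k$ without the block $V(\lambda_j)$. The first rows of the matrices $V(\lambda)$, $\lambda\in\R$, span $\R^N$. By analyticity, we can thus choose distinct $\lambda_1,\ldots,\lambda_k$ such that every $S^{(j)}$ has full row rank and, unless it is square, retains full row rank when the first row of $V(\lambda_j)$ is appended.

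For each $j$, some left null vector $(\eta,c_1,b_1,\ldots,c_k,b_k)$ of $S_k$ has $b_j\neq0$. Indeed, $b_j$ can be prescribed if $S^{(j)}$ is square, and otherwise every nonzero null vector will do. A generic null vector therefore has all $b_j\neq0$. It defines a controllable diagonal system for which $\eta^\top u+\sum_jx_j$ vanishes at all samples. Appending $n-k$ controllable modes with new real eigenvalues gives a system of order $n$.
\end{proof}

\section{SMOOTH INPUTS WITH THE FEWEST SHIFTS}
\label{secmain}

We now decide which smooth inputs attain $N=N_*$. The first step is to let $T\to0$ in (\ref{elim}). The limit has to be uniform over all systems, including those with modes near the sampling frequency.

\subsection{The rank condition for small shifts}

Fix a smooth $u$ and $t_0\in I$. For $q\in\cQ^\C$ and polynomials $f,\rho$, define
\begin{align*}
\ell_q(f)&:=\big(f(D)q(D)u\big)(t_0),\\
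\Psi_K(\rho,q)&:=\big(\ell_q(\rho),\,\ell_q(s\rho),\,\ldots,\,\ell_q(s^{K-1}\rho)\big).
\end{align*}
Let $\cC:=\{g\bar g: 0\neq g\in\cP_r^\C\}$. This is the set of nonzero polynomials in $\cP_{2r}$ that are nonnegative on $\R$.

A zero $(\rho,q)\in\cC\times\cQ$ of $\Psi_K$ is called \emph{nontrivial} if $q\neq0$. It is called \emph{regular} if $\rho$ is monic with $2r$ distinct nonreal roots, $\deg q=n$, and the derivative
\begin{equation}
(\hat\rho,\hat q)\mapsto\Psi_K(\hat\rho,q)+\Psi_K(\rho,\hat q) \label{deriv}
\end{equation}
maps $\cP_{2r-1}\times\cQ$ onto $\R^K$.

\begin{lem}
\label{lemlim}
Let $N=K+n$ with $K\geq1$.

(a) If $\Psi_K$ has no nontrivial zero, then $u$ is $(N,T)$-universal at $t_0$ for all sufficiently small $T$.

(b) If $\Psi_K$ has a regular zero, then $u$ is $(N,T)$-deficient at $t_0$ for all sufficiently small $T$.
\end{lem}
\begin{proof}
With $\delta:=(\sigma-1)/T$, the equations (\ref{elim}) are equivalent to
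\begin{equation}
\delta^jq(D)E_pu(t)=0,\qquad j=0,\ldots,K-1. \label{delta}
\end{equation}
We begin with an estimate for one factor $E_\lambda$. Put $\theta=\lambda T$, $\mu=\max\{1,|e^\theta|\}$ and $c_k=\int_0^1\tau^ke^{\theta(1-\tau)}d\tau$. Then
\begin{equation}
\theta c_0=e^\theta-1,\qquad \theta c_1=c_0-1. \label{moments}
\end{equation}
Thus $1=c_0-\theta c_1$ and $e^\theta=(1+\theta)c_0-\theta c_1$, which gives
\begin{equation}
\mu\leq(1+|\theta|)(|c_0|+|c_1|). \label{mu}
\end{equation}
For smooth $z$, write $z(t+T\tau)=z(t)+T\tau\dot z(t)+R(\tau)$ and $Z=\max_{[t,t+T]}|\ddot z|$. On $[0,1]$ we have $|R|\leq T^2Z/2$ and $|R'|\leq T^2Z$. Moreover,
\begin{equation}
T^{-1}E_\lambda z(t)=c_0z(t)+Tc_1\dot z(t)+J, \label{expand}
\end{equation}
where $J=\int_0^1e^{\theta(1-\tau)}R\,d\tau$. Integration by parts yields $\theta J=-R(1)+\int_0^1e^{\theta(1-\tau)}R'd\tau$, and so
\begin{equation}
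(1+|\theta|)|J|\leq2\mu T^2Z. \label{rest}
\end{equation}
Let $T\leq1$ and divide (\ref{expand}) by $|c_0|+T|c_1|\geq T(|c_0|+|c_1|)$. By (\ref{mu}) and (\ref{rest}), a positive multiple $\hat E_\lambda$ of $E_\lambda$ satisfies
\begin{equation}
|\hat E_\lambda z(t)-\alpha z(t)-\beta\dot z(t)|\leq2TZ,\quad |\alpha|+|\beta|=1, \label{unif}
\end{equation}
where $\alpha,\beta$ depend only on $\lambda$ and $T$. This holds for \emph{every} $\lambda\in\C$. Conjugating $\lambda$ conjugates $\alpha$ and $\beta$. For real $\lambda$ we have $0<c_1<c_0$, so that $\alpha>0$ and $0<\beta<T$.

(a) Suppose the claim is false. By Lemma~\ref{lemelim}(a), along a sequence $T\to0$ there are $t\to t_0$, polynomials $p$, and $q\in\cQ$ of unit norm that satisfy (\ref{delta}). Pass to a subsequence on which $p$ has a fixed number of real roots, and on which $q$ and the $n$ pairs $(\alpha,\beta)$ converge. In the limit, a real root gives the factor $1$, and a conjugate pair gives a nonzero factor $(\alpha+\beta s)(\bar\alpha+\bar\beta s)$. The product $\rho$ of these factors lies in $\cC$.

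Since $\hat E_\lambda$ commutes with $D$, repeated use of (\ref{unif}) shows that $\prod_k\hat E_{\lambda_k}u\to\rho(D)u$ near $t_0$, uniformly with each derivative. The limit of (\ref{delta}) is then a nontrivial zero of $\Psi_K$, a contradiction.

(b) Parametrize the monic polynomials near the given one as $\rho_a=\prod_{k=1}^r(s-a_k)(s-\bar a_k)$, with distinct $a_k$ in the open upper half-plane. Let $p_{a,T}$ have the roots
\begin{equation}
a_k+2\pi i/T,\qquad \bar a_k-2\pi i/T,\qquad k=1,\ldots,r, \label{roots}
\end{equation}
and also $-1/T$ if $n$ is odd. For $\lambda=a_k+2\pi i/T$, we obtain from (\ref{moments}), (\ref{expand}) and (\ref{rest}) that $c_0\to0$ and
\begin{equation*}
-\theta T^{-2}E_\lambda z=-\frac{e^{a_kT}-1}{T}z+(1-c_0)\dot z+O(T),
\end{equation*}
which tends to $(D-a_k)z$. For $\lambda=-1/T$ we have $\hat E_\lambda z\to z$. Hence, after multiplication by a positive factor, the left-hand sides of (\ref{delta}) with $p=p_{a,T}$ and $t=t_0$ form a continuous real map $F_T(a,q)$ that tends locally uniformly to $\Psi_K(\rho_a,q)$.

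By regularity, $v=\Psi_K(\rho_a,q)$ is a coordinate on some $K$-dimensional slice through the given zero. Fix a closed ball $|v|\leq\varepsilon$ in this slice on which one entry of $q$ keeps degree $n$. For small $T$, the map $v\mapsto v-F_T(v)$ sends the ball into itself. By Brouwer's theorem, $F_T$ has a zero in it.

On the ball, the roots of the chosen entry of $q$ are bounded, whereas all roots of $p_{a,T}$ tend to infinity. For small $T$, the latter are simple. Up to sign, the differences of their imaginary parts are among
\begin{equation*}
\operatorname{Im}(a_k-a_l),\quad \tfrac{2\pi}{T}+\operatorname{Im}a_k,\quad \tfrac{4\pi}{T}+\operatorname{Im}(a_k+a_l).
\end{equation*}
Therefore, small $T$ are nonpathological, and Lemma~\ref{lemelim}(b) applies.
\end{proof}

\subsection{A non-oscillation criterion}

For $K=M$, the following generic assumption closes the gap between the two parts of Lemma~\ref{lemlim}.

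\begin{assum}
\label{assum}
There are no nonzero $g\in\cP_r^\C$ and $q\in\cQ^\C$ such that $\Psi_{M+r}(g,q)=0$.
\end{assum}

\begin{rem}
\label{remgen}
Assumption~\ref{assum} involves finitely many derivatives of $u$ at $t_0$. For fixed $(g,q)$, the equation $\Psi_{M+r}(g,q)=0$ imposes $M+r$ independent linear conditions on them. Up to scaling, the pairs $(g,q)$ form a projective variety of dimension $M+r-1$. Hence, the derivative values that violate the assumption form a proper algebraic set.
\end{rem}

Let $d:=M+2r-1$ and consider the space of annihilators
\begin{equation*}
\cA:=\{f\in\cP_d:\ (f(D)u^{(k)})(t_0)=0,\ k=0,\ldots,n\}.
\end{equation*}

We use the general position theorem \cite[Ch.~III, \S1]{ACGH}: if an irreducible curve of degree $d$ spans the complex projective space $\mathbb P^k$, $k\geq2$, then a general hyperplane meets it in $d$ distinct points, any $k$ of which are linearly independent. Kummer and Sinn \cite{KS} use it in a similar way to study hyperbolic secant varieties.

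\begin{lem}
\label{lemalg}
Under Assumption~\ref{assum}, the following are equivalent:

(i) some nonzero $f\in\cA$ has at least $2r$ nonreal roots;

(ii) $\Psi_M$ has a nontrivial zero;

(iii) $\Psi_M$ has a regular zero.
\end{lem}
\begin{proof}
The space $\cA$ is the common kernel in $\cP_d$ of the functionals $\ell_q$. Assumption~\ref{assum} says that no $\ell_q$ with $q\neq0$ vanishes on a space $g\cP^\C_{d-r}$ with $0\neq g\in\cP_r^\C$. Therefore, $\dim\cA=2r$ and
\begin{equation}
\cA^\C+g\cP_{d-r}^\C=\cP_d^\C \label{ample}
\end{equation}
for all such $g$. We regard the elements of $\cP_k^\C$ as binary forms of degree $k$, so that a drop in degree is a root at infinity. Then (\ref{ample}) means that any $r$ points of $\mathbb P^1$, counted with multiplicity, impose independent conditions on $\cA^\C$.

Next, for $\rho\in\cP_{2r}$, the pairing $(q,h)\mapsto\ell_q(\rho h)$ on $\cQ\times\cP_{M-1}$ has a square matrix. Thus,
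\begin{multline}
\dim\{q\in\cQ:\Psi_M(\rho,q)=0\}\\
=\dim\{h\in\cP_{M-1}:\rho h\in\cA\}, \label{dual}
\end{multline}
and the same holds over $\C$. Since (iii) clearly implies (ii), two implications remain.

\textit{(ii) implies (i)}. By (\ref{dual}), there is a nonzero $f=\rho h\in\cA$ with $\rho\in\cC$ and $h\in\cP_{M-1}$. As a form of degree $2r$, $\rho$ has at most $r$ distinct roots $s_j$ in $\R\cup\{\infty\}$, of even multiplicities $2e_j$. Its other $2r-\sum_j2e_j$ roots are nonreal. The form $f$ vanishes at $s_j$ to some order $k_j\geq2e_j$.

By (\ref{ample}), we can choose $\tilde f\in\cA$ that is nonzero at every $s_j$, with signs such that
\begin{equation*}
f/\tilde f=b_j\zeta^{k_j}+O(\zeta^{k_j+1}),\qquad b_j>0,
\end{equation*}
near $s_j$. Here, $\zeta=s-s_j$, or $\zeta=1/s$ if $s_j=\infty$. For small $\varepsilon>0$, the polynomial $f+\varepsilon\tilde f$ has $k_j$ roots near $s_j$. In the coordinate $\zeta$, they are asymptotic to the $k_j$-th roots of $-\varepsilon/b_j$. At least $2\lfloor k_j/2\rfloor\geq2e_j$ of them are nonreal. The nonreal roots of $f$ persist as well, and (i) follows.

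\textit{(i) implies (iii)}. We claim that a general $f\in\cA^\C$ has the following property:

(G) $f$ has $d$ distinct finite roots, and every element of $\cA^\C$ that vanishes at $2r-1$ of them is a scalar multiple of $f$.

If $r\geq2$, then by (\ref{ample}) the space $\cA^\C$ embeds $\mathbb P^1$ as a curve of degree $d$ that spans $\mathbb P^{2r-1}$, and the claim follows from the general position theorem. If $r=1$, then $\cA^\C$ is a pencil without base points. It defines a map $\mathbb P^1\to\mathbb P^1$ of degree $d$, whose general fiber has $d$ distinct finite points, and the claim follows again.

The polynomials in (i) form a nonempty open subset of $\cA$, which is Zariski dense in $\cA^\C$. Hence, one of them satisfies (G). Write it as $f=\rho h$, where $\rho$ is monic and collects $r$ pairs of nonreal roots. By (G), the space on the right of (\ref{dual}) is $\R h$. In particular, $\Psi_M(\rho,q)=0$ for some nonzero $q\in\cQ$.

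Suppose that $\deg q<n$. Let $a$ be a root of $\rho$ and $\rho_1=\rho/(s-a)$. Then $(s-a)q\in\cQ^\C$ and $\Psi_M(\rho_1,(s-a)q)=0$. By (\ref{dual}), $\cA^\C$ contains a nonzero multiple of $\rho_1$ of degree at most $d-1$. This contradicts (G), so $\deg q=n$.

Finally, suppose that (\ref{deriv}) is not onto. Then some nonzero $h_1\in\cP_{M-1}$ satisfies $\ell_q(\hat\rho h_1)+\ell_{\hat q}(\rho h_1)=0$ for all $\hat\rho,\hat q$. Taking $\hat\rho=0$ gives $h_1\in\R h$. Taking $\hat q=0$ then shows that $\ell_q$ vanishes on $h\cP_{2r-1}$. It also vanishes on $\rho\cP_{M-1}$. As $h$ and $\rho$ are coprime, the sum of these two spaces has dimension $2r+M$ and equals $\cP_d$. This contradicts Assumption~\ref{assum}.
\end{proof}

We arrive at the central result.

\begin{thm}
\label{thmmain}
Let $n\geq2$, and let $u:I\to\R^m$ be smooth and satisfy Assumption~\ref{assum} at $t_0$.

(a) If every nonzero $f\in\cA$ has fewer than $2\lfloor n/2\rfloor$ nonreal roots, then $u$ is $(N_*,T)$-universal at $t_0$ for all sufficiently small $T$.

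(b) Otherwise, $u$ is $(N_*,T)$-deficient at $t_0$ for all sufficiently small $T$.
\end{thm}
\begin{proof}
Combine Lemma~\ref{lemalg} with Lemma~\ref{lemlim} for $K=M$.
\end{proof}

\begin{rem}
In the terminology of \cite{KS}, the condition in (a) says that $\cA$ is a \emph{vastly real} linear system. Such systems are related to definite determinantal representations of secant varieties in \cite{KS,AKP}. The algebraic step in the next theorem belongs to this circle of ideas, and we prove it directly.
\end{rem}

\subsection{Single-input systems}

For $m=1$ we have $N_*=2n+1$. Define
\begin{equation*}
G_k(t):=\big[u^{(j+l)}(t)\big]_{j,l=0}^{k-1},\qquad \kappa:=\lfloor 3n/2\rfloor+1.
\end{equation*}

\begin{thm}
\label{thmdef}
Let $m=1$, $n\geq2$, and let $u$ be smooth with $G_\kappa(t_0)$ nonsingular. If $G_\kappa(t_0)$ is positive or negative definite, then $u$ is $(2n+1,T)$-universal at $t_0$ for all sufficiently small $T$. If it is indefinite, then $u$ is $(2n+1,T)$-deficient at $t_0$ for all sufficiently small $T$.
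\end{thm}
\begin{proof}
Let $\ell(f)=(f(D)u)(t_0)$. The matrix $G_k(t_0)$ represents the form $\ell(f_1f_2)$ on $\cP_{k-1}$, and orthogonality refers to this form. Every element of $\cP^\C_{n+r}$ factors as $gq$ with $g\in\cP_r^\C$ and $q\in\cP_n^\C$, and $M+r=n+r+1=\kappa$. Hence, Assumption~\ref{assum} is the nonsingularity of $G_\kappa(t_0)$. By Lemmas~\ref{lemlim} and~\ref{lemalg}, it suffices to prove that $G_\kappa(t_0)$ is definite if and only if all the quadratic forms
\begin{equation}
q\mapsto\ell(\rho q^2)\ \text{ on }\cP_n,\qquad\rho\in\cC, \label{forms}
\end{equation}
are nondegenerate. One direction is immediate, because $\rho q^2$ is a sum of two squares of elements of $\cP_{\kappa-1}$.

Conversely, let the forms (\ref{forms}) be nondegenerate. Taking real and imaginary parts, we obtain:

(N) no nonzero element of $\cP_{n+2}^\C$ that is orthogonal to $\cP_n$ has a factor $(s-a)(s-\bar a)$ with $a\in\C$.

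First, $G_{n+2}(t_0)$ is nonsingular. Indeed, let a nonzero $f\in\cP_{n+1}$ be orthogonal to $\cP_{n+1}$. The case $\rho=1$ of (\ref{forms}) gives $\deg f=n+1$. If $a$ is a root of $f$, then $(s-\bar a)f$ contradicts (N).

Thus, for each $y\in\R$ there is a unique $k_y\in\cP_{n+1}$ such that $\ell(k_yf)=f(y)$ for all $f\in\cP_{n+1}$. The nonzero polynomial $(s-y)k_y$ is orthogonal to $\cP_n$. By (N), its roots are real and simple. In particular, $k_y(y)$ never vanishes. Replacing $u$ by $-u$ if needed, we have $k_y(y)>0$ for all real $y$.

The coefficient of $s^{n+1}$ in $k_y$ is a nonzero polynomial in $y$. We can therefore fix $y$ such that $(s-y)k_y$ has $n+2$ roots $s_j$. Let $L_j\in\cP_{n+1}$ be the Lagrange polynomials of these roots. For $j\neq l$, the product $L_jL_l$ is $(s-y)k_y$ times an element of $\cP_n$, so $\ell(L_jL_l)=0$. It follows that $k_{s_j}=L_j/\ell(L_j^2)$, and so $\ell(L_j^2)=1/k_{s_j}(s_j)>0$. Hence, $G_{n+2}(t_0)$ is positive definite.

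The form (\ref{forms}) is then positive definite for $\rho=1$. Since $\cC$ is connected, it is positive definite for all $\rho\in\cC$. Now write any nonzero $f\in\cP_{\kappa-1}$ as $g\,(q_1+iq_2)$ with $g\in\cP_r^\C$ and $q_1,q_2\in\cP_n$. We obtain $\ell(f^2)=\ell(g\bar gq_1^2)+\ell(g\bar gq_2^2)>0$.
\end{proof}

\begin{rem}
Let $u=\sum_{k=1}^{\kappa}b_ke^{s_kt}$ with distinct real $s_k$ and nonzero $b_k$. Then $G_\kappa(t_0)$ is congruent to $\operatorname{diag}(b_k)$. For small $T$, this input is $(2n+1,T)$-universal exactly when all $b_k$ have the same sign. Changing one sign makes it deficient, although the rank of every matrix $G_k$, $k\geq\kappa$, stays the same.
\end{rem}

For positive combinations of exponentials, $T$ need not be small. We show this for any $m$, using the classical sign argument for Chebyshev systems from the theory of multiple orthogonality \cite[Ch.~4]{NS}.

\begin{lem}
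\label{lemlap}
Let $\gamma_1,\ldots,\gamma_m\in\R$ be distinct, and let $\nu$ be a positive measure on $\R$ with at least $M+r$ points in its support. Suppose that the components of $u$ are
\begin{equation*}
u_l(t)=\int e^{s(t+\gamma_l)}d\nu(s)<\infty,\qquad t\in I.
\end{equation*}
Then $u$ is $(N_*,T)$-universal at $t_0$ whenever $[t_0,t_0+N_*T]\subset I$.
\end{lem}
\begin{proof}
Otherwise, (\ref{elim}) holds with some $q\neq0$. We have $E_pe^{st}=w(s)e^{st}$, where
\begin{equation*}
w(s)=\prod_{k=1}^n\frac{e^{sT}-e^{\lambda_kT}}{s-\lambda_k}.
\end{equation*}
On the real axis, a real $\lambda_k$ gives a positive factor. A conjugate pair gives a nonnegative factor that vanishes at no more than one point. Moreover, $\varphi(s)=\sum_lq_l(s)e^{\gamma_ls}$ has at most $M-1$ real zeros $s_j$, counted with multiplicity \cite[Part~V, Prob.~75]{PS}. The equations (\ref{elim}) state that
\begin{equation*}
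\int\varphi(s)\,h(e^{sT})\,w(s)\,e^{st}d\nu(s)=0
\end{equation*}
for all $h\in\cP_{M-1}$. For $h(z)=\prod_j(z-e^{s_jT})$, the integrand has one sign and vanishes at no more than $M-1+r$ points. This contradicts the assumption on $\nu$.
\end{proof}

For scalar inputs, these are the only smooth signals that work at every order. Assumption~\ref{assum} is not needed here.

\begin{thm}
\label{thmlap}
For a smooth $u:I\to\R$, the following are equivalent:

(i) For every $n\geq2$ and $t_0\in I$, there are arbitrarily small $T$ for which $u$ is not $(2n+1,T)$-deficient at $t_0$.

(ii) For every $n\geq2$, $u$ is $(2n+1,T)$-universal at $t_0$ whenever $[t_0,t_0+(2n+1)T]\subset I$.

(iii) There is a positive measure $\nu$ on $\R$ with infinite support such that either $u$ or $-u$ equals $\int e^{st}d\nu(s)$ on $I$.
\end{thm}
\begin{proof}
Lemma~\ref{lemlap} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i).

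We first show that no $\det G_k$ vanishes on an interval. This determinant is the Wronskian of $u,\ldots,u^{(k-1)}$, so otherwise $q(D)u=0$ on a subinterval for some polynomial $q\neq0$. Take $n\geq\max\{2,\deg q\}$, and take $p$ with simple real roots that are not roots of $q$. Then Lemma~\ref{lemelim}(b) contradicts (i).

By Theorem~\ref{thmdef}, for every $n$ the matrix $G_\kappa(t)$ is now definite on a dense set of $t$. Hence, $u(t)G_k(t)\succeq0$ and $u\ddot u\geq\dot u^2$ for all $k$ and all $t\in I$. The second inequality makes $\log|u|$ convex on each component of the nonempty set $\{u\neq0\}$. A convex function cannot tend to $-\infty$ at a finite endpoint, so $u$ has no zero in $I$. After a change of sign, $u>0$ and $G_k(t)\succeq0$ for all $k$ and $t$.

The rest is the classical argument of Bernstein, Hamburger and Widder, see \cite[Ch.~VI]{Widder}. All even derivatives of $u$ are nonnegative. Taylor's formula and $G_k\succeq0$ therefore give
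\begin{gather*}
2u^{(2k)}(t)\,\tau^{2k}/(2k)!\leq u(t+\tau)+u(t-\tau),\\
(u^{(2k+1)})^2\leq u^{(2k)}u^{(2k+2)}.
\end{gather*}
Thus, $u$ is analytic on $I$. Fix $t_1\in I$. Since all $G_k(t_1)\succeq0$, Hamburger's moment theorem provides a positive measure $\nu_1$ with moments $u^{(k)}(t_1)$. By the bounds above, $u(t_1+\tau)=\int e^{s\tau}d\nu_1(s)$ for small $|\tau|$.

A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of the transform \cite[Ch.~II]{Widder}. The identity therefore extends to all $t_1+\tau\in I$. Take $d\nu=e^{-st_1}d\nu_1$. Its support is infinite, because otherwise some $\det G_k$ would vanish identically.
\end{proof}

\section{DISCUSSION}
\label{secdisc}

\subsection{On multisine inputs}

Finite sums of sinusoids are a standard choice of exciting signal. Theorem~\ref{thmmain} shows that, generically, they cannot attain $N_*$ at all starting times. Let $W$ be the Wronskian of the $M$ components of $\phi:=(u,\dot u,\ldots,u^{(n)})$.

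\begin{cor}
\label{corw}
In case (a) of Theorem~\ref{thmmain}, $W(t_0)\neq0$ and $D^2\log|W|>0$ at $t_0$. Consequently, if a multisine $u:\R\to\R^m$ satisfies Assumption~\ref{assum} at some instant, then every half-line contains an instant at which $u$ is $(N_*,T)$-deficient for all sufficiently small $T$.
\end{cor}
\begin{proof}
By Lemma~\ref{lemalg}, $\Psi_M$ has no nontrivial zero. The choice $\rho=1$ gives $W(t_0)\neq0$. For $t$ near $t_0$, there is thus a unique monic $f_t$ of degree $M$ with $(f_t(D)\phi)(t)=0$. By Liouville's formula, $\dot W/W$ is the sum of its roots $s_j(t)$.

Let $f$ and $\dot f$ denote $f_t$ and $\partial_tf_t$ at $t_0$. Differentiation shows that $g=sf+\dot f$ lies in $\cA$, as does $f$. By (\ref{dual}), no nonzero real combination of $f$ and $g$ has a factor $(s-a)(s-\bar a)$. Hence, the $s_j(t_0)$ are real and simple, and $g'f-gf'$ has no real root. The latter polynomial is monic, so it is positive on $\R$. Evaluating it at $s_j$ gives $\dot s_j=-\dot f(s_j)/f'(s_j)>0$, which proves the first claim.

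For the multisine, Remark~\ref{remgen} and analyticity show that Assumption~\ref{assum} fails only at isolated instants. If case (b) never occurred on some half-line, then $W^2$ would be convex and nonconstant there. Being bounded, it would converge at infinity. This is impossible for a nonconstant trigonometric polynomial.
\end{proof}

For in-phase cosines, the number of additional shifts can be found exactly.

\begin{cor}
\label{corcos}
Let $u(t)=\sum_{k=1}^{R}b_k\cos\omega_k(t-t_0)$, with $b_k>0$, distinct $\omega_k>0$ and $2R>n+2r$. For all sufficiently small $T$, the input $u$ is $(2n+2r+1,T)$-universal and $(2n+2r,T)$-deficient at $t_0$.
\end{cor}
\begin{proof}
Here $\ell(f)=\int f(i\omega)\,d\nu(\omega)$, where $\nu$ is a positive symmetric measure on $2R$ points. Up to multiplying rows and columns by powers of $i$, $G_k(t_0)$ is the moment matrix of $\nu$. It is therefore nonsingular for $k\leq2R$. Put $K=n+2r$. Since $\rho q\in\cP_K$ and $G_{K+1}(t_0)$ is nonsingular, $\Psi_{K+1}$ has no nontrivial zero. Lemma~\ref{lemlim}(a) gives the first claim.

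Let $P$ be the monic orthogonal polynomial of degree $K$ for $\nu$. Then $f(s)=i^KP(-is)$ is real and monic, has simple roots on the imaginary axis, and satisfies $\ell(s^jf)=0$ for $j<K$. Write $f=\rho q$, where $\rho$ collects $r$ pairs of nonreal roots. Then $\Psi_K(\rho,q)=0$ and $\deg q=n$. Coprimeness gives $q\cP_{2r-1}+\rho\cP_n=\cP_K$, and $G_K(t_0)$ is nonsingular, so (\ref{deriv}) is onto. Lemma~\ref{lemlim}(b) gives the second claim.
\end{proof}

Both conditions verified in this proof persist under small changes of the derivatives of $u$. By Kronecker's approximation theorem, the conclusion thus also holds, at suitable instants, for arbitrary phases and rationally independent frequencies.

\subsection{On pathological shifts}

By Theorem~\ref{thmlap}, a smooth scalar input that gives the guarantee of \cite[Lem.~1]{LM} with $2n+1$ small shifts, at all orders and starting times, automatically gives more. It works for large and for pathological $T$ as well. Examples are $1/(1+t)$ on $(-1,\infty)$ and $e^{t^2}$. With such an input, the representation \cite[Thm.~2]{LM} applies to every controllable single-input system, and $T$ may be selected after the data have been recorded.

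\subsection{Practical considerations}

Our results concern exact rank. They do not bound the singular values of the data matrix, and inputs such as $1/(1+t)$ should be expected to give poorly conditioned data for large $n$. The threshold on $T$ in Theorems~\ref{thmmain} and~\ref{thmdef} depends on the input and is not quantified.

The deficient systems in these theorems have the modes (\ref{roots}), which lie near the sampling frequency. The piecewise constant inputs of \cite{LM} do excite these systems. If prior knowledge excludes such modes, our negative results do not apply. Finally, we have treated Hankel matrices of depth one, which is the case needed in \cite[Thm.~2]{LM}.

\section{CONCLUSIONS}
\label{secconc}

For small shifts and under a generic assumption, we characterized the smooth inputs that guarantee the rank condition of the continuous-time Willems' lemma with the least number of shifts. The DT rank test is replaced by a bound on the number of nonreal roots of the annihilators of the input. For one input, this is a definiteness test of size $\lfloor3n/2\rfloor+1$. Requiring the guarantee at all orders and starting times singles out, up to sign, the Laplace transforms of positive measures with infinite support.

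It remains open to characterize these inputs for one fixed, large $T$, to find the multi-input analogue of Theorem~\ref{thmlap}, and to treat Hankel matrices of larger depth.

\end{document}
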